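# Perturbed reflected forward–backward splitting for non-Lipschitz and possibly inconsistent monotone inclusions

Claude

*Autonomous unpublished manuscript*

**MSC:** 47H05, 47J25, 65K15

**Keywords:** Monotone inclusion; Reflected forward–backward algorithm; Adaptive step size; Inconsistent problem; Proximal point algorithm

**Abstract.** We consider the inclusion $0\in Ax+Bx$ in a real Hilbert space, where $A$ is maximal monotone and $B$ is monotone and everywhere defined. Tan, Shehu, Li and Qin stated that their perturbed reflected algorithm converges weakly if $B$ is uniformly continuous, a solution exists, and the step size parameter satisfies $\mu<1/5$. We show that this can fail for non-Lipschitz $B$. We then modify the algorithm, with no linesearch and no additional operator evaluations, and analyze it for $\mu<1/4$. It converges weakly if a solution exists and $B$ is uniformly continuous on bounded sets, and the bound $1/4$ is sharp. If $B$ has a Dini modulus of continuity, the residuals converge strongly to the least-norm element of the closed range of $A+B$, whether or not a solution exists. With one auxiliary variable, the method needs no continuity or growth assumption, a discontinuous $B$ being replaced in the inclusion by its maximal monotone extension. That version always recovers the least-norm element, converges weakly to a solution if there is one, and tends to infinity in norm otherwise.

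## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $A:\mathcal H\to2^{\mathcal H}$ is maximal monotone, and $B:\mathcal H\to\mathcal H$ is monotone. Our subject is the problem

$$\text{find }x^*\in\mathcal H\text{ with }0\in Ax^*+Bx^*,\tag{IP}$$

which covers variational inequalities, saddle point problems and composite convex minimization. Splitting algorithms treat it through evaluations of $B$ and of the resolvent $J_{\lambda A}=(I+\lambda A)^{-1}$.

The forward–backward algorithm [1] converges for cocoercive $B$, but may fail if $B$ is only monotone and Lipschitz continuous. Tseng [2] handled that case by the iteration

$$y_n=J_{\lambda_nA}(x_n-\lambda_nBx_n),\qquad x_{n+1}=y_n-\lambda_n(By_n-Bx_n).\tag{1}$$

Gibali and Thong [3] combined variants of (1) with the rule $\lambda_{n+1}=\min\{\lambda_n,\mu\|x_n-y_n\|/\|Bx_n-By_n\|\}$, which avoids the Lipschitz constant. Malitsky and Tam [4] and Cevher and Vũ [5] used reflections to save one evaluation of $B$. To make the method of [5] adaptive, Tan, Shehu, Li and Qin [6] proposed

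$$y_n=2x_n-x_{n-1},\qquad x_{n+1}=J_{\lambda_nA}\big(x_n-\lambda_nBy_n-\lambda_{n-1}(Bx_n-By_{n-1})\big),\tag{2}$$

$$\lambda_{n+1}=\min\Big\{\frac{\mu\|y_n-x_{n+1}\|}{\|By_n-Bx_{n+1}\|},\ \lambda_n+\xi_n\Big\}.\tag{3}$$

Here $x_{-2}=x_{-1}=x_0$, $\lambda_{-1}=\lambda_0>0$, and $\{\xi_n\}$ is nonnegative and summable. In every step size rule, we read a quotient with zero denominator as $+\infty$.

Their main result [6, Theorem 3.5] asserts weak convergence when $B$ is uniformly continuous, (IP) is solvable, and $\mu\in(0,1/5)$. Its proof uses the claim [6, Lemma 3.3] that $\{\lambda_n\}$ has a positive limit. That claim holds for Lipschitz $B$. Under uniform continuity, however, both the lemma and the theorem are false (Example 4.1).

Other linesearch-free methods include those of Malitsky [7] and Ou, Themelis and Latafat [8], for finite-dimensional problems with $A$ a subdifferential and $B$ locally Lipschitz, and that of Shehu [9], for Lipschitz variational inequalities. Oikonomidis et al. [10] allow locally Hölder gradients in convex minimization. For continuous $B$, Muñoz García and Roldán [11] use a linesearch. Their weak convergence theorem also requires that the steps stay away from zero or that $B$ be uniformly continuous on weakly compact sets. All these results assume that a solution exists. Inconsistent problems have been studied by Moursi [12] and Park and Ryu [13] through nonexpansive iteration maps, and the forward–backward analysis in [12] assumes cocoercivity.

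This leads to the following question: *Can the perturbed reflected algorithm be given explicit step sizes that determine its asymptotic behavior without Lipschitz continuity, growth conditions, or the existence of a solution?*

We show that it can. Let $\bar v$ be the least-norm element of the closed range of $A+B$, with a discontinuous $B$ replaced by its maximal monotone extension. Our results, all for $\mu<1/4$, are as follows.

(i) A modification of (2)–(3), Algorithm 1, converges weakly if (IP) is solvable and $B$ is uniformly continuous on bounded sets (Theorem 3.6). In finite dimensions this covers every continuous monotone $B$. If $B$ has a Dini modulus, the residuals converge strongly to $\bar v$ without any solvability assumption (Theorem 3.7).

(ii) With one auxiliary variable, Algorithm 1 recovers $\bar v$ for every monotone $B:\mathcal H\to\mathcal H$. Its iterates converge weakly to a solution if one exists and tend to infinity in norm otherwise (Theorem 3.8).

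(iii) For Lipschitz $B$, the unchanged algorithm (2)–(3) obeys the same alternative, with last-iterate residual $o(n^{-1/2})$ in the solvable case (Theorem 3.9). The bound $1/4$ is sharp both here and in (i).

The main idea is to compare the iterates with an exact proximal point orbit in place of a solution. The error in (2) is controlled by second differences of the iterates, and proximal orbits have square-summable second differences even when they are unbounded. A new tolerance in the step size rule keeps the errors square summable while preventing the steps from decaying too fast.

We also use several known ideas. The asymptotics of proximal orbits go back to Brézis and Lions [14] and Reich [15]. For the transfer of convergence to almost-orbits, see Passty [16] and Álvarez and Peypouquet [17]. Our one-step estimate is of the type used by Solodov and Svaiter [18], and Theorem 3.7 adapts the suffix averaging of Shamir and Zhang [19]. The auxiliary variable is the one used for saddle flows by You and Mallada [20].

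Section 2 collects facts about proximal orbits. Section 3 contains the algorithm and its analysis, Section 4 gives three exactly computed examples, and Section 5 concludes.

## 2. Preliminaries

We use the following standard facts; see [21].

* A monotone map $B:\mathcal H\to\mathcal H$ is locally bounded and has a maximal monotone extension $\hat B$. If $B$ is continuous, then $\hat B=B$.
* The sum of two maximal monotone operators is maximal monotone if one of them has full domain.
* If $T$ is maximal monotone, its resolvents are everywhere defined and nonexpansive, its graph $\operatorname{gph}T$ is sequentially weak–strong closed, and $\overline{\operatorname{ran}}\,T$ is convex.
* (Opial's lemma.) If $Z\neq\emptyset$, $\lim\|p_n-z\|$ exists for every $z\in Z$, and all weak cluster points of $\{p_n\}$ lie in $Z$, then $\{p_n\}$ converges weakly to a point of $Z$.

Let $T$ be maximal monotone, put $Z=T^{-1}(0)$, and let $\bar v$ be the projection of $0$ onto $\overline{\operatorname{ran}}\,T$. Then

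$$\langle v-\bar v,\bar v\rangle\ge0,\qquad\|v-\bar v\|^2\le\|v\|^2-\|\bar v\|^2\qquad(v\in\overline{\operatorname{ran}}\,T).\tag{4}$$

Fix positive numbers $\{\gamma_n\}_{n\ge1}$ and put $t_n=\sum_{k=1}^n\gamma_k$. An *orbit* is a sequence $\{(p_n,q_n)\}_{n\ge m}$ in $\operatorname{gph}T$ with $p_n=p_{n-1}-\gamma_nq_n$ for $n>m$, that is, $p_n=J_{\gamma_nT}p_{n-1}$. Each point of the graph starts exactly one orbit at each index $m\ge1$. For orbits $(p_n,q_n)$ and $(p'_n,q'_n)$, expanding squares gives

$$\|q_{n-1}\|^2-\|q_n\|^2=\|q_n-q_{n-1}\|^2+\frac2{\gamma_n}\langle q_n-q_{n-1},p_n-p_{n-1}\rangle,\tag{5}$$

$$\|p_{n-1}-p'_{n-1}\|^2-\|p_n-p'_n\|^2=\gamma_n^2\|q_n-q'_n\|^2+2\gamma_n\langle q_n-q'_n,p_n-p'_n\rangle.\tag{6}$$

Both inner products are nonnegative. Thus $\|q_n\|$ and $\|p_n-p'_n\|$ are nonincreasing, and

$$\sum_{n>m}\|q_n-q_{n-1}\|^2\le\|q_m\|^2,\qquad\sum_n\gamma_n^2\|q_n-q'_n\|^2<\infty.$$

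The next two lemmas are essentially known [14–17]. We prove them in the form needed below.

**Lemma 2.1.**

(i) *If $t_n\to\infty$, then $p_n/t_n\to-\bar v$ for every orbit.*

(ii) *If $\liminf\|q_n-q'_n\|=0$ for every two orbits, then $q_n\to\bar v$ for every orbit. This applies whenever $\sum\gamma_n^2=\infty$.*

**Proof.** Let $(p'_n,q'_n)$ start at index $m$ from an arbitrary point of $\operatorname{gph}T$.

(i) We have $\|p'_n\|\le\|p'_m\|+t_n\|q'_m\|$, and $p_n-p'_n$ is bounded. Since $q'_m\in\operatorname{ran}T$ is arbitrary, $\limsup\|p_n\|/t_n\le\|\bar v\|$. The vector $(p_m-p_n)/(t_n-t_m)$ is a convex combination of the $q_k$, so (4) shows that it tends to $\bar v$.

(ii) The sequences $\|q_n\|$ and $\|q'_n\|$ have the same limit, which is at most $\|q'_m\|$. Hence $\lim\|q_n\|\le\|\bar v\|$, and (4) applies. The last assertion follows from (6). □

Given points $(x_n,v_n)\in\operatorname{gph}T$, let $(p^m_n,q^m_n)_{n\ge m}$ be the orbit starting from $(x_m,v_m)$. We call $\{x_n\}$ an *almost-orbit* if

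$$\delta_m:=\sup_{n\ge m}\|x_n-p_n^m\|\to0.$$

**Lemma 2.2.** *Let $\{x_n\}$ be an almost-orbit and let $t_n\to\infty$.*

(i) *We have $x_n/t_n\to-\bar v$. If $\bar v\in\operatorname{ran}T$, then $\{x_n+t_n\bar v\}$ is bounded.*

(ii) *Suppose that $q_n\to\bar v$ for every orbit. If $Z\ne\emptyset$, then $\{x_n\}$ converges weakly to a point of $Z$. If $Z=\emptyset$, then $\|x_n\|\to\infty$.*

**Proof.** By (6), $x_n-p_n$ is bounded for every orbit. An orbit with $q_m=\bar v$ has $q_n\equiv\bar v$, by (4) and (5). Together with Lemma 2.1(i), this proves (i).

Let $Z\neq\emptyset$, so that $\bar v=0$. By (6), closedness of the graph and Opial's lemma, each $\{p^m_n\}_n$ converges weakly to some $z^m\in Z$. Weak lower semicontinuity gives $\|z^m-z^k\|\le\delta_m+\delta_k$, so $z^m\to z\in Z$. For every unit vector $u$,

$$\limsup_n|\langle x_n-z,u\rangle|\le\delta_m+\|z^m-z\|\to0\quad(m\to\infty).$$

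Thus $x_n\rightharpoonup z$.

Finally, if $\{x_n\}$ has a bounded subsequence, so does $\{p^1_n\}$. Then $\bar v=0$ by (i), and a weak cluster point of that subsequence belongs to $Z$. □

## 3. Main results

### 3.1. Weak convergence analysis

**Algorithm 1** (Perturbed reflected forward–backward algorithm with a tolerance).

*Initialization.* Choose $x_0\in\mathcal H$, $\lambda_0,\tau,M>0$, $\beta>1/2$, $\mu\in(0,1/4)$, and a nonnegative summable sequence $\{\xi_n\}$. Set $y_0=x_0$ and $g_0=0$.

*Iteration.* For $n\ge0$, compute

$$x_{n+1}=J_{\lambda_nA}\big(x_n-\lambda_n(By_n+g_n)\big).\tag{7}$$

For $n\ge1$, the quantities in (7) are given by

$$y_n=2x_n-x_{n-1},\qquad g_n=Bx_n-By_{n-1},\qquad a_n=\frac{x_{n-1}-x_n}{\lambda_{n-1}}-By_{n-1}-g_{n-1},$$

$$S_n=\sum_{k=0}^{n-1}\lambda_k^2,\qquad\sigma_n=\tau\Big(\frac1n+\frac{\lambda_{n-1}}{S_n^{\beta}}\Big),\qquad\rho_n=\|a_n+By_n\|+2\|g_n\|,$$

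$$\lambda_n=\min\Big\{(1+\xi_n)\lambda_{n-1},\ \frac{\mu\|x_n-y_{n-1}\|+\sigma_n}{\|g_n\|},\ \frac{M}{\rho_n^2}\Big\}.\tag{8}$$

**Remark 3.1.**

(i) Every $\lambda_n$ is positive and explicit. As in (2), an iteration costs one resolvent and two evaluations of $B$.

(ii) The tolerance $\sigma_n$ keeps the steps from collapsing. The third entry of (8), together with the weight $\lambda_n$ on $g_n$ in place of $\lambda_{n-1}$, removes the need for a growth condition.

**Assumption 3.2.** $A:\mathcal H\to2^{\mathcal H}$ is maximal monotone and $B:\mathcal H\to\mathcal H$ is monotone.

This assumption is in force from now on. We take $T=A+\hat B$, with $Z$ and $\bar v$ as in Section 2. For continuous $B$, the set $Z$ is exactly the solution set of (IP). By (7), $a_n\in Ax_n$, so the computable *residual*

$$v_n:=a_n+Bx_n$$

belongs to $Tx_n$ for $n\ge1$. Let $X$ be the set of all points $x_n$ and $y_n$.

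The key lemma concerns general sequences. We write $\|u\|_{m,n}=(\sum_{k=m+1}^n\|u_k\|^2)^{1/2}$.

**Lemma 3.3.** *Suppose that $\gamma_n>0$, $v_n\in Tx_n$ and*

$$x_n-e_n=x_{n-1}-e_{n-1}-\gamma_nv_n+r_n\qquad(n\ge1).\tag{9}$$

(i) *For $n\ge m\ge1$,*

$$\max\big\{\|x_n-e_n-p_n^m\|,\ \|\gamma(v-q^m)-e\|_{m,n}\big\}\le\|e\|_{m,n}+\|e_m\|+\sum_{k=m+1}^n\|r_k\|.\tag{10}$$

(ii) *Suppose also that $\Gamma:=\sup_n\gamma_n+\sum_{n\ge2}|\gamma_n-\gamma_{n-1}|$ and $R_m:=\sum_{k\ge m}\|r_k\|$ are finite. Put $h_n=x_n-2x_{n-1}+x_{n-2}$, and assume that*

$$\|e_n\|\le\mu\|h_n\|+\sigma_n\quad(n\ge2),\qquad0\le\mu<\tfrac14,\qquad\sum\sigma_n^2<\infty.\tag{11}$$

*Then, for every $m\ge1$,*

$$(1-4\mu)\|e\|_{m,\infty}\le2\|e_m\|+\|e_{m-1}\|+R_m+\Gamma\|v_m\|+\|\sigma\|_{m,\infty}.\tag{12}$$

*Moreover, $\{e_n\}$, $\{h_n\}$ and $\{\gamma_n(v_n-q_n^1)\}$ are square summable, and $\{x_n\}$ is an almost-orbit.*

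**Proof.** Fix $m$ and omit it as a superscript. Put

$$\zeta_k=x_k-e_k-p_k,\qquad s_k=\gamma_k(v_k-q_k),\qquad f_k=s_k-e_k.$$

(i) For $k>m$ we have $\zeta_{k-1}+r_k=\zeta_k+s_k$. Monotonicity gives $\langle s_k,\zeta_k\rangle\ge-\langle s_k,e_k\rangle$, and hence

$$\|\zeta_k\|^2+\|f_k\|^2\le\|\zeta_{k-1}+r_k\|^2+\|e_k\|^2.$$

Thus $U_k:=(\|\zeta_k\|^2+\|f\|_{m,k}^2)^{1/2}$ satisfies $U_m=\|e_m\|$ and

$$U_k^2\le(U_{k-1}+\|r_k\|)^2+\|e_k\|^2.$$

For $c\ge0$ we have $(\|e\|_{m,k-1}+c)^2+\|e_k\|^2\le(\|e\|_{m,k}+c)^2$. Induction therefore bounds $U_n$ by the right side of (10).

(ii) For $k\ge m$, (9) gives

$$D_k:=x_k-x_{k-1}+\gamma_kq_k=r_k-f_k-e_{k-1}.$$

Since $f_m=-e_m$, it follows from (10) that

$$\|D\|_{m-1,n}\le2\|e\|_{m,n}+3\|e_m\|+\|e_{m-1}\|+2R_m.$$

For $k>m$,

$$h_k=D_k-D_{k-1}-\gamma_k(q_k-q_{k-1})-(\gamma_k-\gamma_{k-1})q_{k-1}.$$

By (5), the last two terms together have $\ell^2$ norm at most $\Gamma\|v_m\|$. Consequently,

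$$\|h\|_{m,n}\le4\|e\|_{m,n}+6\|e_m\|+2\|e_{m-1}\|+4R_m+\Gamma\|v_m\|.\tag{13}$$

Insert this in $\|e\|_{m,n}\le\mu\|h\|_{m,n}+\|\sigma\|_{m,n}$, rearrange, and let $n\to\infty$. This proves (12). The summability claims follow from (12), (13) and (10). Finally, (10) gives $\delta_m\le3\|e\|_{m-1,\infty}+R_m\to0$. □

We return to Algorithm 1. Unless stated otherwise, orbits now have steps $\gamma_n=\lambda_n$.

**Lemma 3.4.** *The sequence $\{x_n\}$ of Algorithm 1 is an almost-orbit, $x_n-y_{n-1}\to0$, and $\sum\lambda_n^2\|v_n-q_n^1\|^2<\infty$. If $\lambda_n\to0$, then also $y_n-x_n\to0$.*

**Proof.** Put $P=\prod(1+\xi_n)$ and $\Xi=\sum\xi_n$. For $k>m$ and $\nu\in\{1/2,1\}$, we have $\lambda_k^\nu-\lambda_{k-1}^\nu\le\xi_kP\lambda_m^\nu$. Hence

$$\lambda_k\le P\lambda_m\quad(k\ge m),\qquad\sum_{k>m}|\lambda_k^\nu-\lambda_{k-1}^\nu|\le(1+2P\Xi)\lambda_m^\nu.\tag{14}$$

In particular, $\{\lambda_n\}$ converges.

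For $n\ge1$, let $w_n=v_n-g_n=(x_{n-1}-x_n)/\lambda_{n-1}-g_{n-1}$. Since $x_n=J_{\lambda_nA}(x_n+\lambda_na_n)$, nonexpansiveness gives $\|x_{n+1}-x_n\|\le\lambda_n\|a_n+By_n+g_n\|$. By the third entry of (8),

$$\|x_{n+1}-x_n\|\le\sqrt{M\lambda_n},\qquad\|w_{n+1}\|\le\rho_n\le\sqrt{M/\lambda_n}\qquad(n\ge1).\tag{15}$$

With $e_n=\lambda_ng_n$, the definition of $w_n$ yields

$$x_n-e_n=x_{n-1}-e_{n-1}-\lambda_{n-1}w_n-\lambda_ng_n.\tag{16}$$

This is (9) with $\gamma_n=\lambda_n$ and $r_n=(\lambda_n-\lambda_{n-1})w_n$. For $n\ge2$, (15) gives

$$\|r_n\|\le\sqrt M\,(1+\sqrt P)\,\big|\sqrt{\lambda_n}-\sqrt{\lambda_{n-1}}\big|,$$

which is summable by (14).

The second entry of (8) gives the inequality in (11), since $h_n=x_n-y_{n-1}$. The tolerance is square summable because

$$\sum_{n\ge2}\frac{\lambda_{n-1}^2}{S_n^{2\beta}}=\sum_{n\ge2}\frac{S_n-S_{n-1}}{S_n^{2\beta}}\le\int_{S_1}^\infty s^{-2\beta}\,ds<\infty.$$

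So Lemma 3.3(ii) applies. If $\lambda_n\to0$, then $\lambda_nv_n=\lambda_n(v_n-q^1_n)+\lambda_nq^1_n\to0$. By (9), $y_n-x_n=x_n-x_{n-1}\to0$. □

The next lemma takes the place of a positive lower bound on the steps.

**Lemma 3.5.**

(i) *We always have $\sum\lambda_n=\infty$.*

(ii) *If $B$ is uniformly continuous on $X$, then $g_n\to0$ and $\sum\lambda_n^2=\infty$.*

(iii) *If $B$ is $\alpha$-Hölder on $X$, with $\alpha\in(0,1]$, then $\inf_{n\ge1}\lambda_nS_n^\theta>0$ for $\theta=\beta(1-\alpha)/\alpha$.*

**Proof.** We first prove the following claim: if $\lambda_n\to0$ and both $\{g_n\}$ and $\{By_n-Bx_n\}$ are bounded, then

$$\lambda_n\ge\min\Big\{\lambda_{n-1},\ \frac{\mu\|x_n-y_{n-1}\|+\sigma_n}{\|g_n\|}\Big\}\quad\text{for all large }n.\tag{17}$$

Since $x_k-x_{k+1}=\lambda_k(v_{k+1}-g_{k+1}+g_k)$, monotonicity gives

$$\langle v_{k+1}-v_k,v_{k+1}\rangle\le\langle v_{k+1}-v_k,g_{k+1}-g_k\rangle.$$

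Therefore

$$\|v_{k+1}\|^2-\|v_k\|^2\le2\langle v_{k+1}-v_k,g_{k+1}-g_k\rangle-\|v_{k+1}-v_k\|^2\le\|g_{k+1}-g_k\|^2.$$

Choose $G>0$ bounding $\|v_1\|^2$ and every $\|g_{k+1}-g_k\|^2$. Then $\|v_n\|^2\le nG$.

Suppose that $\|v_n\|^2\ge8G$, and consider the integers $k$ with $n-\|v_n\|^2/(2G)\le k\le n$. There are at least $\|v_n\|^2/(2G)$ of them. Each satisfies $k\ge n/2$ and

$$\|v_k\|^2\ge\tfrac12\|v_n\|^2\ge4\|q_k^1\|^2.$$

Thus $\|v_k-q^1_k\|^2\ge\|v_n\|^2/8$. As $\lambda_k\ge\lambda_n/P$, we obtain

$$\lambda_n^2\|v_n\|^4\le16GP^2\sum_{k\ge n/2}\lambda_k^2\|v_k-q_k^1\|^2.$$

The right side tends to zero by Lemma 3.4. For the remaining $n$, we have $\lambda_n\|v_n\|^2\le8G\lambda_n$. Hence $\lambda_n\|v_n\|^2\to0$. Since

$$\rho_n\le\|v_n\|+\|By_n-Bx_n\|+2\|g_n\|,$$

also $\lambda_n\rho_n^2\to0$. The third entry of (8) is therefore eventually larger than $\lambda_n$, which proves (17).

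(i) Suppose that $\sum\lambda_n<\infty$. Every orbit then has finite length, so the almost-orbit $\{x_n\}$ is Cauchy. The sequences $\{x_n\}$ and $\{y_n\}$ have a common strong limit, near which $B$ is bounded. Thus (17) holds and gives $\lambda_n\ge\min\{\lambda_{n-1},c/n\}$ for some $c>0$ and all large $n$. Then $n\lambda_n$ is bounded away from zero, a contradiction.

(ii) Lemma 3.4 gives $g_n\to0$. It also shows that $By_n-Bx_n\to0$ if $\lambda_n\to0$, so (17) holds in that case. If $\{S_n\}$ were bounded, we would have $\lambda_n\to0$ and, eventually, $\|g_n\|\le\tau S_n^{-\beta}$. Then (17) would give $\lambda_n\ge\lambda_{n-1}$ for all large $n$, a contradiction.

(iii) The assertion is clear if $\lim\lambda_n>0$. Otherwise (17) holds, as in (ii). Let $H>0$ be a Hölder constant. If the quotient in (17) is smaller than $\lambda_{n-1}$, then $\|g_n\|>\tau S_n^{-\beta}$. The quotient is then at least

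$$\mu H^{-1/\alpha}\|g_n\|^{(1-\alpha)/\alpha}\ge cS_n^{-\theta},$$

with $c>0$ independent of $n$. Hence $\lambda_nS_n^\theta\ge\min\{\lambda_{n-1}S_{n-1}^\theta,c\}$ for all large $n$. □

**Theorem 3.6.** *Let Assumption 3.2 hold, let $\{x_n\}$ be generated by Algorithm 1, and put $t_n=\sum_{k=1}^n\lambda_k$.*

(i) *We have $t_n\to\infty$ and $x_n/t_n\to-\bar v$ strongly. If $\bar v\in\operatorname{ran}T$, then $\{x_n+t_n\bar v\}$ is bounded.*

(ii) *Let $B$ be uniformly continuous on bounded sets. If (IP) has a solution, then $\{x_n\}$ converges weakly to a solution. Otherwise $\{x_n\}$ is unbounded.*

(iii) *If $B$ is uniformly continuous and (IP) has no solution, then $\|x_n\|\to\infty$.*

**Proof.** Part (i) follows from Lemmas 3.4, 3.5(i) and 2.2(i).

Whenever $B$ is uniformly continuous on $X$, Lemmas 3.5(ii) and 2.1(ii) make Lemma 2.2(ii) applicable. This proves (iii).

In the setting of (ii), a bounded sequence $\{x_n\}$ makes $X$ bounded. Lemma 2.2(ii) then shows that $Z\neq\emptyset$ and that $\{x_n\}$ converges weakly to a point of $Z$. Conversely, $Z\ne\emptyset$ implies boundedness by (i). □

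### 3.2. Convergence of the residuals

A *Dini modulus* is a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\int_0^1\omega(s)\,ds/s<\infty$. Every Hölder modulus is of this type.

**Theorem 3.7.** *In the setting of Theorem 3.6, suppose that $\|Bx-By\|\le\omega(\|x-y\|)$ on $X$ for a Dini modulus $\omega$. Then*

$$v_n\to\bar v\qquad\text{and}\qquad\frac{x_n-x_{n+1}}{\lambda_n}\to\bar v\qquad\text{strongly}.$$

*If $\omega(s)=Hs^\alpha$ with $\alpha\in(0,1]$, and $\bar v\in\operatorname{ran}T$, then also*

$$\min_{1\le k\le n}\|v_k-\bar v\|=o(n^{-\kappa}),\qquad\kappa=\frac{\alpha}{2\alpha+4\beta(1-\alpha)}.$$

When $Z\neq\emptyset$, the set $X$ is bounded, so a modulus on each bounded set suffices.

**Proof.** By Lemma 3.5(ii), $S_n\to\infty$ and $\varepsilon_m:=\sup_{k\ge m}\|g_k\|\to0$. Fix $n$. Put $W_m=S_n-S_m$ for $m\le n$, and

$$V_m=\frac1{W_m}\sum_{k=m+1}^n\lambda_{k-1}^2\|v_k\|\qquad(1\le m<n).$$

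Identity (16) also has the form (9) with the same $e_k$ and with

$$\gamma_k=\lambda_{k-1},\qquad r_k=(\lambda_{k-1}-\lambda_k)g_k.$$

Let $(\tilde p_k,\tilde q_k)$ be the orbit with these steps that starts from $(x_m,v_m)$. By (10), (14) and $\lambda_m\le\sqrt{W_m}$,

$$\|\gamma(v-\tilde q)\|_{m,n}\le2\|e\|_{m,n}+\|e_m\|+\sum_{k=m+1}^n\|r_k\|\le K\varepsilon_m\sqrt{W_m},$$

where $K=2+2P+2P\Xi$. Since $\|\tilde q_k\|\le\|v_m\|$, the Cauchy–Schwarz inequality gives $V_m\le\|v_m\|+K\varepsilon_m$. Moreover,

$$V_{n-1}=\|v_n\|,\qquad V_m-V_{m-1}=\frac{\lambda_{m-1}^2}{W_{m-1}}\big(V_m-\|v_m\|\big).$$

Hence, for $2\le l<n$,

$$\|v_n\|\le\|v_l\|+K\varepsilon_l+K\sum_{m=l+1}^{n-1}\varepsilon_m\frac{\lambda_{m-1}^2}{W_{m-1}}.\tag{18}$$

We bound this sum by an integral. For $k\ge m\ge3$, (14) and (15) give

$$\|x_k-y_{k-1}\|\le2\sqrt{MP\lambda_{m-2}}\le2\sqrt{MP}\,W_{m-2}^{1/4}.$$

So $\varepsilon_m\le\phi_l(W_{m-2})$ for $l<m<n$, where

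$$\phi_l(s)=\min\{\varepsilon_l,\ \omega(2\sqrt{MP}\,s^{1/4})\}.$$

By concavity of $\omega$, the function $\phi_l(s)/s$ is nonincreasing. Also,

$$\lambda_{m-1}^2W_{m-2}=\lambda_{m-1}^2\lambda_{m-2}^2+\lambda_{m-1}^2W_{m-1}\le(1+P^2)\lambda_{m-2}^2W_{m-1}.$$

Since $\lambda_{m-2}^2=W_{m-2}-W_{m-1}$, the $m$th summand in (18) is at most $(1+P^2)\int_{W_{m-1}}^{W_{m-2}}\phi_l(s)\,ds/s$. Therefore

$$\|v_n\|\le\|v_l\|+K\varepsilon_l+K(1+P^2)\int_0^{W_{l-1}}\frac{\phi_l(s)}s\,ds.\tag{19}$$

For large $n$, let $j$ be the largest index with $W_j\ge1$. Choose $l\in[j,n-1]$ minimizing $\|v_l-q^1_l\|$, where $q^1$ is the orbit in Lemma 3.4. As $n\to\infty$, we have $j\to\infty$ and

$$\|v_l-q_l^1\|^2\le\sum_{k\ge j}\lambda_k^2\|v_k-q^1_k\|^2\to0.$$

Thus $v_l\to\bar v$ by Lemma 2.1(ii). Since $W_{l-1}\le1+2P^2\lambda_0^2$, the integral in (19) tends to zero by the Dini condition and dominated convergence. Hence $\limsup\|v_n\|\le\|\bar v\|$, and (4) gives $v_n\to\bar v$. The second limit follows from $(x_n-x_{n+1})/\lambda_n=v_{n+1}-g_{n+1}+g_n$.

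For the rate, compare $q^1$ with an orbit having $q_n\equiv\bar v$. By (6) and Lemma 3.4, $\sum\lambda_k^2\|v_k-\bar v\|^2<\infty$. For $n\ge j\ge1$,

$$(S_{n+1}-S_j)\min_{1\le k\le n}\|v_k-\bar v\|^2\le\sum_{k\ge j}\lambda_k^2\|v_k-\bar v\|^2.$$

Letting $n\to\infty$ and then $j\to\infty$ shows that this minimum of squares is $o(1/S_{n+1})$. By Lemma 3.5(iii),

$$S_{n+1}^{1+2\theta}-S_n^{1+2\theta}\ge\lambda_n^2S_n^{2\theta}\ge c>0.$$

So $S_{n+1}\ge(cn)^{1/(1+2\theta)}$, and $\kappa=1/(2+4\theta)$ gives the claim. □

### 3.3. Arbitrary monotone operators

On $\mathcal H\times\mathcal H$, define

$$\mathbf A(x,u)=Ax\times\{0\},\qquad\mathbf B(x,u)=(Bx+x-u,\ u-x).$$

This pair satisfies Assumption 3.2. An iteration of Algorithm 1 for it still costs one resolvent of $A$ and two evaluations of $B$.

**Theorem 3.8.** *Let Assumption 3.2 hold, and let $\{(x_n,u_n)\}$ be generated by Algorithm 1 applied to $(\mathbf A,\mathbf B)$. Then:*

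(i) *$2(u_n-x_n)\to\bar v$ strongly.*

(ii) *If $A+\hat B$ has a zero, then $\{x_n\}$ converges weakly to one.*

(iii) *If $A+\hat B$ has no zero, then $\|x_n\|\to\infty$.*

**Proof.** The corresponding maximal monotone sum is

$$\mathbf T(x,u)=(Tx+x-u)\times\{u-x\}.$$

Its zeros are the points $(z,z)$ with $z\in Z$. Its range is $\{(b,c):b+c\in\operatorname{ran}T\}$, so the least-norm element of its closed range is $(\bar v/2,\bar v/2)$.

For points $(\mathbf p,\mathbf q)$ and $(\mathbf p',\mathbf q')$ of its graph, write $\mathbf q=(b,c)$ and $\mathbf q'=(b',c')$. Monotonicity of $T$ gives

$$\langle\mathbf q-\mathbf q',\mathbf p-\mathbf p'\rangle\ge\|c-c'\|^2.\tag{20}$$

Along an orbit, $c_n$ is the second component of $\mathbf p_n$ minus the first. Hence $c_n-c_{n-1}=\lambda_n(b_n-c_n)$. Inserting (20) in (5) and (6), we find that any two orbits satisfy

$$\sum\lambda_n\|b_n-c_n\|^2<\infty,\qquad\sum\lambda_n\|b'_n-c'_n\|^2<\infty,\qquad\sum\lambda_n\|c_n-c'_n\|^2<\infty.$$

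Therefore $\sum\lambda_n\|\mathbf q_n-\mathbf q'_n\|^2<\infty$. By Lemmas 3.5(i) and 2.1(ii), $\mathbf q_n\to(\bar v/2,\bar v/2)$ for every orbit.

Lemma 3.4 now gives $\limsup_n\|u_n-x_n-\bar v/2\|\le\sqrt2\,\delta_m$ for every $m$, which proves (i). Parts (ii) and (iii) follow from Lemma 2.2(ii) and the boundedness of $u_n-x_n$. □

### 3.4. The original algorithm with a Lipschitz operator

**Theorem 3.9.** *Let Assumption 3.2 hold with $B$ Lipschitz continuous, and let $\{x_n\}$ be generated by (2)–(3) with $\mu\in(0,1/4)$. Put*

$$e_n=\lambda_{n-1}(Bx_n-By_{n-1}),\qquad v_n=\frac{x_{n-1}-x_n+e_n-e_{n-1}}{\lambda_{n-1}}.$$

*Then $v_n\in(A+B)x_n$ for $n\ge1$, and $v_n\to\bar v$ strongly. If (IP) has no solution, then $\|x_n\|\to\infty$. Otherwise $\{x_n\}$ converges weakly to a solution and $\|v_n\|=o(n^{-1/2})$.*

**Proof.** The inclusion follows from (2), and (9) holds with $\gamma_n=\lambda_{n-1}$ and $r_n=0$. We use orbits with these steps.

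If $L>0$ is a Lipschitz constant, then $\lambda_n\ge\min\{\lambda_0,\mu/L\}$ and $\lambda_{n+1}-\lambda_n\le\xi_n$. So $\{\lambda_n\}$ has bounded variation and a positive limit. Fix $\mu'\in(\mu,1/4)$. By (3),

$$\|e_n\|\le\mu\frac{\lambda_{n-1}}{\lambda_n}\|x_n-y_{n-1}\|\le\mu'\|x_n-y_{n-1}\|$$

for large $n$. Thus (11) holds with $\mu'$ and a finitely supported sequence $\{\sigma_n\}$. Lemmas 3.3, 2.1 and 2.2 give all assertions except the rate.

If $Z\ne\emptyset$, comparison with a constant orbit in (6) shows that $\{q_n^1\}$ is square summable. By Lemma 3.3(ii), so is

$$\chi_m:=\|v_m\|+\|e_m\|+\|e_{m-1}\|.$$

For large $m$ and all $n\ge m$, (10) and (12) give

$$\|v_n\|\le\|q_n^m\|+\gamma_n^{-1}\big(2\|e\|_{m,\infty}+\|e_m\|\big)\le K'\chi_m,$$

with $K'$ independent of $m$ and $n$. Squaring and summing over $n/2\le m\le n$ yields $n\|v_n\|^2\to0$. □

### 3.5. Application to variational inequalities

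For a nonempty closed convex set $C\subset\mathcal H$, consider the problem

$$\text{find }x^*\in C\text{ with }\langle Bx^*,x-x^*\rangle\ge0\text{ for all }x\in C.\tag{VI}$$

This is (IP) with $A$ the normal cone operator $N_C$, whose resolvent is the projection onto $C$.

**Theorem 3.10.** *Let $B:\mathcal H\to\mathcal H$ be monotone and continuous, and generate $\{(x_n,u_n)\}$ as in Theorem 3.8 with $A=N_C$. If (VI) is solvable, then $\{x_n\}$ converges weakly to a solution. Otherwise $\|x_n\|\to\infty$. In both cases the strong limit $d=\lim2(x_n-u_n)$ exists and satisfies*

$$x+d\in C,\qquad\langle Bx,d\rangle\le-\|d\|^2\qquad(x\in C).$$

*In particular, $d\neq0$ certifies that (VI) has no solution.*

**Proof.** Theorem 3.8 gives the convergence statements, with $d=-\bar v$. Theorem 3.6(i), applied in the product space, gives $x_n/t_n\to d/2$. For $x\in C$, it follows that

$$x+d=\lim_n\big((1-2/t_n)x+(2/t_n)x_n\big)\in C.$$

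Since $Bx\in\operatorname{ran}T$, the inequality follows from (4). □

## 4. Numerical examples

All iterates in this section are computed exactly.

**Example 4.1** (Failure of [6, Theorem 3.5]). Let $\mathcal H=\mathbb R$, $A=0$, $x_0=0$, $\lambda_0=1$ and $\xi_n=0$, and fix any $\mu\in(0,1/2)$. We construct a bounded, nondecreasing, uniformly continuous $B$ with a zero, for which (2)–(3) converges to a point that is not a zero.

Put

$$\eta=2\mu,\qquad\epsilon_k=\eta\,2^{-k^2-2},\qquad b_0=1,\qquad b_{k+1}=b_k-\epsilon_k,\qquad N=3+\lceil1/\eta\rceil.$$

Then $b_k\downarrow b_\infty\in(1/2,1)$. We arrange inductively that, at $n=1+kN$, the function $B$ is defined on $(-\infty,x_n]$, all evaluation points used so far lie in this interval, and

$$\lambda_n=\eta^k,\qquad x_n-x_{n-1}=\eta^kb_k,\qquad Bx_n=By_{n-1}=-b_k.\tag{21}$$

For $k=0$, take $B=-1$ on $(-\infty,1]$.

Assume (21), and write $\lambda=\eta^k$, $\epsilon=\epsilon_k$ and $b=b_{k+1}$. Then $y_n=x_n+\lambda b_k$. Continue $B$ with the value $-b_k$ up to $y_n-2\lambda\epsilon$, and let it rise affinely to $-b$ at $y_n$. Provisionally keep it constant afterwards. The algorithm gives

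$$x_{n+1}=y_n-\lambda\epsilon,\qquad Bx_{n+1}-By_n=-\epsilon/2,\qquad\lambda_{n+1}=\eta\lambda.$$

Since $\epsilon\le\eta b$, all later evaluation points are at least $y_n$. The step therefore stays equal to $\eta\lambda$, and

$$x_{n+1+j}=x_{n+1}+\lambda\epsilon/2+j\eta\lambda b\qquad(j\ge1).$$

We have $y_{n+1}=x_{n+1}+\lambda b\le x_{n+N}$, $y_{n+2}\le x_{n+4}$, and $y_i=x_{i+1}$ for $i\ge n+3$. Retaining the definition of $B$ only up to $x_{n+N}$ completes the induction.

Stage $k$ advances the iterate by at most $N\eta^k$, so $x_n\uparrow\bar x<\infty$. For $x\ge\bar x$, set $Bx=-b_\infty+\min\{x-\bar x,1\}$. The $k$th ramp has $\alpha$-Hölder seminorm $\epsilon_k^{1-\alpha}(2\eta^k)^{-\alpha}$, which is summable in $k$ for every $\alpha\in(0,1)$. Thus $B$ is Hölder continuous of every order below one. It vanishes at $\bar x+b_\infty$, whereas $B\bar x<-1/2$. Moreover, $\lambda_n\to0$.

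In [6], the case distinction in (3) is printed with the test $Bx_n\neq Bx_{n+1}$. That test holds at each step reduction above, so the example applies to this reading too.

**Example 4.2** (Sharpness of $1/4$). Let $\mathcal H=\mathbb R$ and $A=N_{(-\infty,3]}$. Let $B$ interpolate linearly the points

$$(-9,-2),\quad(-5,-1),\quad(-3,-1),\quad(-1,0),\quad(1,0),\quad(3,1),$$

and be constant on either side of $[-9,3]$. Then $B$ is monotone and Lipschitz continuous, and $Z=[-1,1]$. From $x_0=15$ with unit steps, both (2) and (7) give:

| $n$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $x_n$ | 15 | 3 | 3 | −1 | 1 | −1 | 1 |
| $y_n$ | 15 | −9 | 3 | −5 | 3 | −3 | 3 |
| $g_n$ | 0 | 0 | 3 | −1 | 1 | −1 | 1 |

Columns 4 and 6 agree, so $x_n=(-1)^n$ for $n\ge3$. Throughout, $|g_n|\le\frac14|x_n-y_{n-1}|$ and $\rho_n\le9$. For every $\mu\ge1/4$, with $\lambda_0=1$, $\xi_n=0$ and $M\ge81$, both (3) and (8) therefore keep the unit step. Hence Theorems 3.6(ii) and 3.9 fail for every $\mu\ge1/4$.

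**Example 4.3** (Step size rules based on first differences). Let $\mathcal H=\mathbb R^2$, $A=0$, $\mu>0$, and

$$B(s,w)=\big(c,\ \max\{-1,\min\{w,1\}\}\big),\qquad c\ge2/\mu.$$

Then $B$ is monotone and Lipschitz continuous, and $\bar v=(c,0)$. Run Tseng's iteration (1) from $(0,1)$ with step $2$. The second coordinate of $x_n$ alternates between $1$ and $3$, and that of $y_n$ between $-1$ and $1$. Since

$$\frac{\mu\|x_n-y_n\|}{\|Bx_n-By_n\|}\ge\mu c\ge2,$$

the adaptive rule stated after (1) never reduces the step. Both $Bx_n$ and $By_n$ stay at distance $1$ from $\bar v$, because the drift hides the oscillation from the rule. Second differences cancel this drift. By Theorems 3.7 and 3.9, the residuals of both perturbed reflected algorithms converge to $\bar v$ on this problem when $\mu<1/4$.

## 5. Conclusion

The step size rule of [6] can stall under uniform continuity. With the modified rule and $\mu<1/4$, the iterates form an almost-orbit of the proximal point algorithm for every monotone $B:\mathcal H\to\mathcal H$, with or without solutions. This gives weak convergence for solvable problems under uniform continuity on bounded sets, and convergence of the residuals under a Dini condition. With one auxiliary variable, the alternative between weak convergence and divergence to infinity holds with no continuity assumption. We have not determined whether the Dini condition is necessary, and we have not compared running times with other methods.
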